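\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lip}{\mathrm{Lip}}
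\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\corref}[1]{Corollary~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Norm of a Sum of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Size-independent generalization bounds measure a ReLU network by the product of the Frobenius norms of its layers. We ask what happens to this product when networks are added. Running two depth-$d$ networks of product $1$ side by side gives product $2^{d/2}$. We prove that this is exactly optimal in the worst case, even if the network representing the sum may have any depth, any width and free biases. Moreover, the functions of bounded norm product are not closed under addition, and the average of two networks can have a polynomially larger margin than every single network. The proofs use a random zooming argument, which also gives a strict depth hierarchy for norm-bounded networks.
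\end{abstract}

\section{Introduction}

A common way to explain why large neural networks generalize is to measure them by the magnitude of their weights, and to ignore how many weights there are. The model for such an explanation is the class of linear predictors $\bx\mapsto\bw^\top\bx$, whose generalization error on $m$ examples from the unit ball is $\Ocal(\norm{\bw}/\sqrt m)$ in any dimension. For ReLU networks with parameter matrices $W_1,\ldots,W_d$, \citet{golowich2018size}, improving on \citet{neyshabur2015norm}, proved a bound of
\begin{equation}\label{eq:grs}
\Ocal\left(\frac{\sqrt d\,\prod_{i=1}^d\norm{W_i}_F}{\sqrt m}\right).
\end{equation}
They also showed how to remove the factor $\sqrt d$ in exchange for a slower rate (see \citet{sellke2023size} and \citet{shamir2026sample} for later bounds that use spectral norms as well). This suggests a notion of complexity for \emph{functions} in which the architecture plays no role. Call $\prod_i\norm{W_i}_F$ the \emph{cost} of a network, and let $C(f)$ be the least cost at which $f$ can be represented, over all widths and all depths.

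Does $C$ behave like the norm that it generalizes? In particular, if $f$ and $g$ are simple in this sense, is $f+g$ simple too? Statistically it should be, since averaging predictors does not increase Rademacher complexity. However, the obvious way to add networks is to run them side by side. For $s$ networks of depth $d$ and costs $M_1,\ldots,M_s$, this has cost
\begin{equation}\label{eq:side}
\left(\sum_{a=1}^s M_a^{2/d}\right)^{d/2},
\end{equation}
which is $2^{d/2}$ for two networks of cost $1$. The construction is standard (see e.g.\ \citealp{neyshabur2015norm,jacot2023implicit}), and its exponential overhead is a known obstacle in norm-based approximation theory \citep{huang2026learning}. \citet{ongie2026representation} study the quasi-Banach spaces that arise at each fixed depth, and show that their unit balls are non-convex, using two networks that write to different output coordinates.

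For vector-valued networks of a \emph{prescribed} depth, the overhead is indeed necessary, because the cost bounds a Schatten quasi-norm of the Jacobian \citep{jacot2023implicit}. This says little about $C$, for two reasons. First, the Jacobian of a real-valued function has rank at most one. Second, the overhead disappears if the summands can be rewritten with a few layers at a comparable cost. Any lower bound must therefore show that some functions need many layers in order to have small norm. The norm-based depth separations that we know of are lower bounds against a single hidden layer \citep{ongie2020function,parkinson2024depth,depthsep2026}. Separations at larger depths are known when the resource is the number of neurons \citep{telgarsky2016benefits,safran2026every}, but here neurons are free.

We show that, nevertheless, there is in general no better way to add networks than \eqref{eq:side}. Our results are as follows:
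\begin{itemize}
\item In \secref{sec:zoom}, we prove that if one zooms in $j$ times on a suitable random point, then every norm-bounded network with at most $j$ hidden layers becomes nearly affine, whatever its width.
\item In \secref{sec:sum}, we use this to determine the cost of a sum. For all $d\geq3$ and $M_1,\ldots,M_s>0$,
\[
\sup\, C(f_1+\cdots+f_s)~=~\left(\sum_{a=1}^s M_a^{2/d}\right)^{d/2},
\]
where $f_a$ ranges over real-valued networks of depth $d$ and cost at most $M_a$ (\thmref{thm:exact}). Adding even one neuron, or one linear skip connection, can raise the cost from $1$ to $2^{d/2}/5$. In a fixed input dimension, there are uniform limits of networks $f,g$ with
\[
C(f)\leq1~,\qquad C(g)\leq1~,\qquad C(f+g)=\infty
\]
(\thmref{thm:neuron}). The effect is also visible at finite accuracy: there are data sets that the average of two networks of cost $1$ separates with margin $\gamma$, while every single network of cost $1$ has margin $\Ocal(\gamma^{1+\alpha})$, for a universal $\alpha>0$ (\thmref{thm:margin}). As a by-product, for every $d\geq 3$, depth $d$ can be cheaper than all smaller depths by an unbounded factor (\corref{cor:hierarchy}).
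\item In \secref{sec:upper}, we show that the loss in margin is never worse than polynomial: some single network of cost $1$ has margin $\gamma^3/32$.
\end{itemize}
\secref{sec:remarks} discusses some implications and open questions, and \secref{sec:proofs} contains the remaining proofs.

The intuition comes from the observation of \citet{golowich2018size} that a deep network of small cost must have layers that are nearly of rank one. Such a network can carry one number through many layers for free, but carrying two costs a factor $\sqrt2$ per layer. We construct two functions, each of which needs one input to be kept intact until a long computation has finished. Their sum needs two.

These are worst-case statements about specially constructed functions, and we make no claim about networks found by training. Also, while \eqref{eq:side} is matched exactly, we do not determine the best exponent $\alpha$.

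\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, and $\one$ is the all-ones vector. For a vector, $\norm{\cdot}_p$ is the $\ell_p$ (quasi-)norm. For a matrix, it is the $\ell_p$ (quasi-)norm of the singular values, so $\norm{W}_2=\norm{W}_F$. We write $|W|$ for the matrix of absolute values of the entries of $W$. We use H\"older's inequality for singular values, which follows from \citet[Theorem 3.3.14]{horn1991topics}:
\begin{equation}\label{eq:holder}
\norm{AB}_{pq/(p+q)}~\leq~\norm{A}_p\norm{B}_q\qquad\text{for all }p,q>0.
\end{equation}

\textbf{Neural Networks.} Let $\sigma(t)=\max\{0,t\}$, applied coordinate-wise. A network of depth $d$ (that is, with $d-1$ hidden layers) has the form
\[
\bx~\mapsto~W_d\,\sigma(\cdots\sigma(W_1\bx+\bb_1)\cdots)+\bb_d .
\]
Its widths are arbitrary, and it is real-valued unless we say otherwise. Its \emph{cost} is $\prod_i\norm{W_i}_F$, so biases are free. By homogeneity of $\sigma$, the layers can be rescaled to have equal norms without changing the function or the cost. A network is \emph{standard} if all its biases are zero, as in \citet{golowich2018size}. We let $\Hcal_d(M)$ be the set of functions computed by standard networks of depth $d$ and cost at most $M$. The \emph{path norm} of a network $u$ is $\pi(u)=|W_d|\cdots|W_1|\one$ \citep{neyshabur2015norm}. It bounds the Lipschitz constant of $u$ with respect to $\norm{\cdot}_\infty$.

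\textbf{The Cost of a Function.} Let $\Xcal$ be the Euclidean unit ball, and define
\[
C(f)~=~\inf\left\{K~:~f\text{ is a uniform limit on $\Xcal$ of networks of cost at most }K\right\}.
\]
The depths, widths and biases of these networks are unrestricted. Thus, our lower bounds hold in a generous model, while all the networks that we construct are standard. The radius of $\Xcal$ is immaterial for our examples: they are positively homogeneous, and if $h$ is a network and $R>0$, then $R\,h(\cdot/R)$ is a network with the same matrices.

\section{From Norm Bounds to Local Linearity}\label{sec:zoom}

Consider a network with one hidden layer, and a tiny cube placed at a random position. Each neuron is nonlinear only on a hyperplane. If every hyperplane is likely to miss the cube, then most neurons are affine on it, and the network is nearly affine there. A neuron in a second hidden layer then looks like a first-layer neuron on this cube, so we can get rid of it by passing to a still smaller cube. This is a geometric analogue of the random restrictions used to remove layers from circuits \citep{hastad1986almost,impagliazzo1997size}. Since the width is unbounded, we cannot make all neurons affine, and will keep track of their total nonlinearity instead.

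Let $Q\geq1$ and $0<\rho\leq\frac14$. We say that a finitely supported random vector $\bp\in[-\frac12,\frac12]^n$ is \emph{$(Q,\rho)$-spread} if
\begin{equation}\label{eq:spread}
\norm{\ba}_1\cdot\Pr\left[|\ba^\top\bp-b|\leq t\right]~\leq~Q\left(t+\rho\norm{\ba}_1\right)
\qquad\text{for all }\ba\in\reals^n,~b\in\reals,~t\geq0 .
\end{equation}
Given independent copies $\bp_1,\bp_2,\ldots$ of $\bp$, define the random cubes
\[
S_j=\bc_j+\rho^j[-1,1]^n~,\qquad\text{where}\quad\bc_j=\sum_{i=1}^j\rho^{i-1}\bp_i .
\]
They satisfy $[-1,1]^n=S_0\supseteq S_1\supseteq\cdots$. For a cube $S$, let $\Lip(u,S)$ be the Lipschitz constant of $u$ on $S$ with respect to $\norm{\cdot}_\infty$. We measure the nonlinearity of $u$ on $S$ by
\[
\nu(u,S)~=~\min_{\ba\in\reals^n}\Lip\left(\bx\mapsto u(\bx)-\ba^\top\bx,~S\right),
\]
which is a seminorm in $u$. Also, let $\chi(u,S)$ equal $\Lip(u,S)$ if $u$ has a zero in $S$, and $0$ otherwise. If $u$ has no zero in $S$, then $\sigma(u)$ coincides there with $u$ or with $0$. Hence, in all cases,
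\begin{equation}\label{eq:relu}
\nu(\sigma(u),S)~\leq~\nu(u,S)+\chi(u,S).
\end{equation}
The next lemma says that one zoom shrinks $\chi$, unless $u$ is itself nonlinear.

\begin{lemma}\label{lem:step}
For any Lipschitz function $u$ and any $i\geq0$,
\[
\E\,\chi(u,S_{i+1})~\leq~2Q\rho\cdot\E\,\chi(u,S_i)+3Q\cdot\E\,\nu(u,S_i).
\]
\end{lemma}
\begin{proof}
Condition on $\bp_1,\ldots,\bp_i$, and write $\chi=\chi(u,S_i)$ and $\nu=\nu(u,S_i)$. We may assume that $u$ has a zero in $S_i$, since otherwise $\chi(u,S_{i+1})=0$. Let $\ba$ attain the minimum that defines $\nu$, so that $|\chi-\norm{\ba}_1|\leq\nu$.

Let $q$ be the conditional probability that $u$ has a zero in $S_{i+1}$. Such a zero has the form $\bc_i+\rho^i(\bp_{i+1}+\rho\bv)$ with $\norm{\bv}_\infty\leq1$. Comparing the values of $u$ at this point and at $\bc_i$ gives
\[
\left|\ba^\top\bp_{i+1}+\rho^{-i}u(\bc_i)\right|~\leq~\rho\norm{\ba}_1+\nu .
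\]
By \eqref{eq:spread}, $q\norm{\ba}_1\leq Q(\nu+2\rho\norm{\ba}_1)$. Therefore, the conditional expectation of $\chi(u,S_{i+1})$ is at most
\[
q\chi~\leq~\nu+q\norm{\ba}_1~\leq~\nu+Q\nu+2Q\rho(\chi+\nu)~\leq~2Q\rho\chi+3Q\nu .\qedhere
\]
\end{proof}

Iterating over both zooms and layers gives the main result of this section.

\begin{theorem}\label{thm:zoom}
Let $u$ be a network with at most $\ell$ hidden layers, and with any widths and biases. Then for every $j\geq0$,
\[
\E\,\nu(u,S_j)~\leq~\pi(u)\cdot(8Q)^j\rho^{\,j-\ell+1}.
\]
\end{theorem}
\begin{proof}
The bound increases with $\ell$, so it suffices to treat exactly $\ell$ hidden layers. We use induction on $\ell$. For $\ell=0$ the left-hand side vanishes. A network with $\ell+1$ hidden layers has the form $b+\sum_iw_i\sigma(u_i)$ and has path norm $\sum_i|w_i|\pi(u_i)$, where each $u_i$ has $\ell$ hidden layers. Since $\nu$ is a seminorm, it is enough to show that
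\begin{equation}\label{eq:goal}
\E\,\nu(\sigma(u),S_j)~\leq~(8Q)^j\rho^{\,j-\ell}
\end{equation}
whenever $u$ has $\ell$ hidden layers and $\pi(u)\leq1$. For $j=0$ this holds because $\sigma(u)$ is $1$-Lipschitz. For $j\geq1$, we combine \lemref{lem:step}, the bound $\chi(u,S_0)\leq1$ and the induction hypothesis:
\begin{align*}
\E\,\chi(u,S_j)~&\leq~(2Q\rho)^j+3Q\sum_{i=0}^{j-1}(2Q\rho)^{j-1-i}(8Q)^i\rho^{\,i-\ell+1}\\
&\leq~(8Q)^j\rho^{\,j-\ell}\left(\frac14+\frac38\sum_{i=0}^{j-1}4^{-(j-1-i)}\right)
~\leq~\frac34\,(8Q)^j\rho^{\,j-\ell}.
\end{align*}
The induction hypothesis and $\rho\leq\frac14$ also give $\E\,\nu(u,S_j)\leq\frac14(8Q)^j\rho^{\,j-\ell}$. Now \eqref{eq:goal} follows from \eqref{eq:relu}.
\end{proof}

In words, each missing layer gains a further factor of $\rho$. This will allow us to keep $\rho$ constant as the depth grows, which is what leads to a polynomial gap in \thmref{thm:margin}.

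\section{From Local Linearity to the Cost of a Sum}\label{sec:sum}

We now build a function of cost close to $1$ that has a kink inside every possible cube $S_j$. By \thmref{thm:zoom}, no network of moderate cost can create these kinks in its first $j$ hidden layers. We turn this into a general statement in Subsection~\ref{subsec:general}, and apply it in Subsection~\ref{subsec:applications}. The proofs appear in \secref{sec:proofs}.

\subsection{A General Result}\label{subsec:general}

Our function recovers the digits $\bp_1,\ldots,\bp_j$ of its input, one per layer, in the spirit of the bit extraction technique of \citet{bartlett1998almost}. The digits must be easy to read, and yet avoid all hyperplanes. A grid with $L^k$ points can be read with $\Ocal(kL)$ neurons, but a hyperplane can contain a $1/L$ fraction of it. We will perturb the grid so that it stays easy to read, and becomes spread at a scale $L^{-\Omega(k)}$.

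\begin{lemma}\label{lem:digits}
Fix $k\geq4$ and let $n=k+1$. For every integer $L$ that is large enough in terms of $k$, and for $\rho=L^{-k/3}$, there is an $(L^3,\rho)$-spread random vector $\bp\in[\rho,\frac12]^n$ with the following property. For every $j\geq1$, there is a standard network of depth $j+1$ with two outputs,
\[
\reals\times\reals^k\ni(x_0,\bx)~\mapsto~(\psi_j(x_0,\bx),\,x_0),
\]
whose matrices all have Frobenius norm at most $L^3$, such that:
\begin{itemize}
\item For every outcome of $\bp_1,\ldots,\bp_j$ and every $(\bx,y)\in S_j$, the value $\psi_j(1,\bx)$ is the last coordinate of $\bc_j$.
\item If all coordinates of $\bx$ have absolute value at least $1$, then $\psi_j(1,\bx)=0$.
\end{itemize}
\end{lemma}

The network for $\psi_j$ is expensive, but we only use a tiny multiple of it. Given a depth $d\geq3$, let
\[
j=d-2~,\qquad\mu=L^{-4(j+1)}~,\qquad r=\mu\rho^j~,\qquad N=(1+L^{-2})^{d/2},
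\]
and define
\begin{equation}\label{eq:phi}
\phi(x_0,\bx,y)~=~\sigma\big(\sigma(y)-\mu\,\psi_j(x_0,\bx)\big).
\end{equation}
To compute $\phi$, multiply each matrix of \lemref{lem:digits} by $L^{-4}$, and pass $y$ alongside through a chain of unit weights. Hidden layer $j+1$ then consists of the two neurons $\phi$ and $\mu\sigma(x_0)$. With output weights $(1,0)$ or $(1,-\rho^j/4)$, every layer has squared Frobenius norm at most $1+L^{-2}$. Thus,
\begin{equation}\label{eq:owncost}
\phi\in\Hcal_d(N)\qquad\text{and}\qquad\phi-\tfrac r4\,\sigma(x_0)\in\Hcal_d(N).
\end{equation}

We take $s$ copies of this function, and always assume that $L\geq\max\{8s,2\sqrt{sn}\}$. For inputs $\bz=(x_0,\bx^1,y^1,\ldots,\bx^s,y^s)\in\reals^{1+sn}$, let $\phi_a(\bz)=\phi(x_0,\bx^a,y^a)$. For $\bt\in\reals^s$, let $\bz\oplus\bt$ be the result of adding $t_a$ to $y^a$ for each $a$. We embed $[-1,1]^{sn}$ in the input space by
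\[
\iota(\bx^1,y^1,\ldots,\bx^s,y^s)~=~(1,\bx^1,\mu y^1,\ldots,\bx^s,\mu y^s).
\]
An \emph{anchor} is a point $\iota(\bc^1,\ldots,\bc^s)$, where each $\bc^a$ is a possible value of $\bc_j$. If $\bz$ is an anchor and $\norm{\bt}_\infty\leq r$, then $\bz\oplus\bt$ lies in the image of a product of cubes $S_j\subseteq S_1\subseteq[0,1]^n$. In particular, its coordinates are nonnegative, and
\begin{equation}\label{eq:kink}
\phi_a(\bz\oplus\bt)~=~\sigma(t_a)\qquad\text{for }a=1,\ldots,s.
\end{equation}
In contrast, near some anchor, an arbitrary network sees $\bt$ only through a matrix with rapidly decaying singular values.

\begin{theorem}\label{thm:general}
Let $0\leq\ell\leq j$ and $\zeta=L^{6(j+1)-k(j-\ell+1)/6}$. For every network $h$ on $\reals^{1+sn}$ of cost at most $1$, there are an anchor $\bz$ and a continuous piecewise affine function $g:\reals^s\to\reals$ such that
\[
g(\zero)=h(\bz)\qquad\text{and}\qquad|h(\bz\oplus\bt)-g(\bt)|\leq\zeta r\quad\text{whenever }\norm{\bt}_\infty\leq r.
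\]
Moreover, either $g$ is affine, or there is a matrix $J$ with $s$ columns such that:
\begin{itemize}
\item $\norm{J}_{2/(\ell+1)}\leq1$, and $|g(\bt)-g(\zero)|\leq\norm{J\bt}$ for all $\bt$.
\item $\nabla g(\bt)=J^\top\bxi(\bt)$ almost everywhere, where $\bxi$ is piecewise constant and takes its values in a Euclidean ball of radius $\frac12$.
\end{itemize}
\end{theorem}

For two copies, this gives a direction along which the network is almost constant.

\begin{corollary}\label{cor:flat}
Let $s=2$. For every network $h$ of cost at most $K$, there are an anchor $\bz$ and a vector $\bt$ with $\norm{\bt}_\infty=r$ such that, for both choices of sign,
\[
|h(\bz\oplus(\pm\bt))-h(\bz)|~\leq~K\big(2^{-\ell/2}+\zeta\big)\,r.
\]
\end{corollary}

We will use two settings of the parameters. The first loses no layers, and the second keeps the dimension independent of $d$:
\begin{align}
k&=36d,&\ell&=j,&\zeta&=L^{-6};\label{eq:A}\\
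k&=\lceil84/\eta\rceil,&\ell&=\lceil(1-\eta)j\rceil,&\zeta&\leq L^{-(j+1)}\leq2^{-\ell/2}.\label{eq:B}
\end{align}
Here $\eta\in(0,1)$ is arbitrary, and the bound on $\zeta$ in \eqref{eq:B} follows from $j-\ell+1\geq\eta j\geq\eta(j+1)/2$.

\subsection{Applications of \thmref{thm:general}}\label{subsec:applications}

Our main application is that running networks side by side is optimal, including the constant.

\begin{theorem}\label{thm:exact}
Let $d\geq3$, $s\geq1$ and $M_1,\ldots,M_s>0$. In input dimension $1+s(36d+1)$,
\[
\sup\big\{C(f_1+\cdots+f_s)~:~f_a\in\Hcal_d(M_a)\text{ for all }a\big\}~=~\left(\sum_{a=1}^sM_a^{2/d}\right)^{d/2}.
\]
\end{theorem}

For example, the average of $s$ networks of cost $1$ can have cost arbitrarily close to $s^{d/2-1}$. Small perturbations are also expensive: adding a network of cost $2^{-d}$ to a network of cost $1$ can bring the cost arbitrarily close to $(5/4)^{d/2}$.

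Only one of the summands needs to be deep, and in the limit the cost can become infinite.

\begin{theorem}\label{thm:neuron}
Let $g$ be either the last input coordinate, or $\sigma$ applied to it. In particular, $C(g)\leq1$.
\begin{itemize}
\item[(a)] For every $d\geq3$, there is $f\in\Hcal_d(1)$, in input dimension $72d+3$, with $C(f+g)\geq2^{d/2}/5$.
\item[(b)] In input dimension $171$, there is a uniform limit $f$ of standard networks of cost at most $1$ with $C(f+g)=\infty$.
\end{itemize}
\end{theorem}

Thus, although the functions of finite cost at any one depth form a vector space by \eqref{eq:side}, the set $\{f:C(f)<\infty\}$ does not.

So far we have asked for arbitrarily accurate approximation. For classification, it is enough to reproduce the signs of the sum at points where it has a margin. Given $f,g$ and $\gamma>0$, define the \emph{margin of $h$ on the data set of $(f,g,\gamma)$} to be
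\[
\inf\left\{\mathrm{sign}\big(f(\bz)+g(\bz)\big)\cdot h(\bz)~:~\bz\in\Xcal,~\tfrac12|f(\bz)+g(\bz)|\geq\gamma\right\}.
\]
By definition, the average $\frac12(f+g)$ has margin at least $\gamma$.

\begin{theorem}\label{thm:margin}
For every $\lambda\in(1,\sqrt2)$, there are an input dimension and a constant $\kappa>0$ such that the following holds for all $d\geq3$. There are $f,g\in\Hcal_d(1)$ and $\gamma\in[\kappa^d,2^{-d}]$ such that every network of cost at most $1$, of any depth and width, has margin at most
\[
8\lambda^{-d}\gamma~\leq~8\gamma^{1+\alpha}~,\qquad\text{where}\quad\alpha=\frac{\log\lambda}{\log(1/\kappa)},
\]
on the data set of $(f,g,\gamma)$.
\end{theorem}

Finally, a single copy of $\phi$ separates each depth from all smaller ones. We state this for the path norm. It then holds for the cost too, since the path norm is at most the cost times the square root of the input dimension.

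\begin{corollary}\label{cor:hierarchy}
For every $d\geq3$ and $K>0$, there is $f\in\Hcal_d(1)$, in input dimension $36d+2$, which is not a uniform limit on $\Xcal$ of networks of depth less than $d$ and path norm at most $K$.
\end{corollary}

\section{An Upper Bound at Finite Accuracy}\label{sec:upper}

In \thmref{thm:margin}, the margin $\gamma$ is exponentially small in the depth. This is necessary for an exponential gap, because the cost of approximating a sum to accuracy $\epsilon$ is polynomial in $1/\epsilon$, whatever the sizes of the summands.

\begin{theorem}\label{thm:upper}
Let $f,g$ be standard networks of cost at most $1$, of any depths and widths. For every $\epsilon\in(0,1]$, some standard network of cost at most $4/\epsilon^2$ is within $\epsilon$ of $\frac12(f+g)$ on $\Xcal$. Consequently, for every $\gamma\in(0,1]$, some standard network of cost at most $1$ has margin at least $\gamma^3/32$ on the data set of $(f,g,\gamma)$.
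\end{theorem}

The proof follows the idea of \citet{golowich2018size} of cutting a network at a layer that is nearly of rank one. For standard ReLU networks, the resulting error turns out to decay exponentially with the position of the cut. Together, \thmref{thm:margin} and \thmref{thm:upper} place the worst-case margin of the best single network between $\Omega(\gamma^3)$ and $\Ocal(\gamma^{1+\alpha})$.

\section{Additional Remarks}\label{sec:remarks}

\subsection{Ensembles and Margin Bounds}

The averages of functions in $\Hcal_d(1)$ have the same Rademacher complexity as $\Hcal_d(1)$. Thus, for the average in \thmref{thm:margin}, the margin bound derived from \eqref{eq:grs} becomes non-trivial at $m=\Ocal(\gamma^{-2}\log(1/\gamma))$. For any single network, the same bound evaluated at its margin on this data set needs $m=\Omega(\gamma^{-2-2\alpha})$. This would remain so if the factor $\sqrt d$ were removed from \eqref{eq:grs}. The loss comes from measuring a function by one product of norms, and no choice of depth or width repairs it.

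\subsection{Depth Separation and Open Questions}

Depth separations for networks with bounded weights run into barriers from circuit complexity if they are superpolynomial in the dimension and the inverse accuracy \citep{vardi2020neural}. \corref{cor:hierarchy} avoids these barriers because its function is only hard to approximate at an accuracy finer than $1/K$.

We leave open the best exponent in \thmref{thm:margin}, and the smallest input dimension in which $C$ fails to be a quasi-norm. We have made no attempt to optimize the number $171$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \lemref{lem:digits}}

Throughout, $k$ is fixed and $L$ is large. Let $\tau=1/(96kL)$. Since $k\geq4$, we may assume that $\rho\leq k\tau$.

\textbf{The digits.} For $a\in\{1,\ldots,k\}$ and $b\in\{1,\ldots,L\}$, we will choose vectors $\bv_{a,b}\in[\tau,3\tau]^n$. Given these, let
\[
\bq_{a,b}=\frac{b}{4L}\,\be_a+\bv_{a,b}~,\qquad\bp=\sum_{a=1}^k\bq_{a,b_a},
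\]
where $\be_a$ is the $a$-th standard basis vector, and $b_1,\ldots,b_k$ are independent and uniform on $\{1,\ldots,L\}$. Then $\bp\in[\rho,\frac12]^n$, and its coordinates satisfy
\begin{equation}\label{eq:near}
\left|p_a-\frac{b_a}{4L}\right|~\leq~3k\tau~=~\frac1{32L}\qquad\text{for }a\leq k.
\end{equation}
The characteristic function of $\bp$ is $\prod_a\Phi_a$, where $\Phi_a(\bw)=\frac1L\sum_b\exp(\mathrm i\,\bw^\top\bq_{a,b})$. We claim that the vectors $\bv_{a,b}$ can be chosen so that
\begin{equation}\label{eq:fourier}
|\Phi_a(\bw)|\leq L^{-1/3}\qquad\text{for all $a$ and all $\bw$ with }L/\tau\leq\norm{\bw}_\infty\leq1/\rho .
\end{equation}
Choose them independently and uniformly, and fix $\bw$ in this range. The $L$ terms of the sum defining $\Phi_a(\bw)$ are independent, and each has an expectation of modulus at most $1/(\tau\norm{\bw}_\infty)\leq1/L$. By Hoeffding's inequality, applied to the real and imaginary parts,
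\[
\Pr\left[|\Phi_a(\bw)|>\frac1L+\frac{L^{-1/3}}2\right]~\leq~4\exp\left(-L^{1/3}/16\right).
\]
The range of $\bw$ has a $(1/L)$-net in $\norm{\cdot}_\infty$ whose size is polynomial in $L$. By a union bound, some choice of the vectors avoids this event for all $a$ and all points of the net. Since $\norm{\bq_{a,b}}_1\leq1$, each $\Phi_a$ is $1$-Lipschitz in $\norm{\cdot}_\infty$. This proves \eqref{eq:fourier} for large $L$.

We now use the inequality of \citet{esseen1966kolmogorov}: there is a universal constant $c$ such that for every real random variable $X$ and every $t>0$,
\[
\sup_b\Pr[|X-b|\leq t]~\leq~c\,t\int_{-1/t}^{1/t}\left|\E e^{\mathrm iuX}\right|du .
\]
Take $X=\ba^\top\bp$ with $\norm{\ba}_1=1$, and $t\geq\rho$. Since $1/n\leq\norm{\ba}_\infty\leq1$, \eqref{eq:fourier} bounds the integrand by $L^{-k/3}=\rho$ whenever $|u|\geq nL/\tau$. The right-hand side is therefore at most $ct(2nL/\tau+2)$, which is at most $L^3t$ for large $L$. For $t<\rho$, we use the bound for $t=\rho$. Hence $\bp$ is $(L^3,\rho)$-spread.

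\textbf{The network.} Let $T_b:\reals\to[0,1]$ be the trapezoid that equals $1$ within distance $\frac1{16L}$ of $\frac b{4L}$, and vanishes at distance $\frac1{8L}$ or more. It is a sum of four terms of the form $\pm16L\,\sigma(t-\theta)$ with $\theta\in(0,1)$, and is supported in $(0,1)$. Define
\[
G(\bx)=\sum_{a=1}^k\sum_{b=1}^LT_b(x_a)\,\bq_{a,b}.
\]
Write $\bar\bv$ for the first $k$ coordinates of $\bv\in\reals^n$. By \eqref{eq:near}, $G(\bx)=\bp$ whenever $\norm{\bx-\bar\bp}_\infty\leq\rho$. Given $\bx$, let $\bu_0=\zero$ and
\begin{equation}\label{eq:decode}
\bu_i~=~\bu_{i-1}+\rho^{i-1}\,G\left(\frac{\bx-\bar\bu_{i-1}}{\rho^{i-1}}\right),
\end{equation}
and let $\psi_j(1,\bx)$ be the last coordinate of $\bu_j$. If $(\bx,y)\in S_j$, then $(\bx,y)\in S_i$ for all $i\leq j$, and induction gives $\bu_i=\bc_i$. If all coordinates of $\bx$ have absolute value at least $1$, then induction gives $\bu_i=\zero$.

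It remains to implement \eqref{eq:decode} with one hidden layer per step, acting on the state $(x_0,\bx,\bu)$. Step $i$ uses the $4kL$ neurons $\sigma(x_a-u_a-\rho^{i-1}\theta x_0)$, with outgoing weights $\pm16L\,\bq_{a,b}$. It also uses two neurons for each state coordinate, to copy it by the identity $t=\sigma(t)-\sigma(-t)$. So the step has the form $V\sigma(E_i\,\cdot)$, where $\norm{E_i}_F=\Ocal(L^{1/2})$ and $\norm{V}_F=\Ocal(L^{3/2})$, with constants depending only on $k$. The matrices of the network are $E_1,E_2V,\ldots,E_jV$, followed by two rows of $V$. For large $L$, all of them have Frobenius norm at most $L^3$. \qed

\subsection{Proofs of \thmref{thm:general} and \corref{cor:flat}}

Let $h$ have depth $d'$. We may assume that all its matrices have Frobenius norm at most $1$. Let $e=\min\{\ell+1,d'\}$, and let $U$ be the vector computed by layer $e$ before any activation is applied. Then $h=H\circ U$, where $H$ is $1$-Lipschitz. If $e=d'$, then $U=h$ and $H$ is the identity.

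Let $S$ be the product of $s$ independent copies of $S_j$. This is the $j$-th random cube generated by a concatenation of $s$ independent copies of $\bp$. That concatenation is $(sL^3,\rho)$-spread, as one sees by conditioning on all blocks except one that carries at least a $1/s$ fraction of $\norm{\ba}_1$.

Each coordinate $U_i\circ\iota$ is a network with at most $\ell$ hidden layers. Let $\pi_i$ be its path norm, and let $\nu_i=\nu(U_i\circ\iota,S)\leq\pi_i$. Composition with $\iota$ does not increase the Frobenius norm of the first matrix, so $\sum_i\pi_i^2\leq\norm{\one}^2=sn$. By \thmref{thm:zoom} and $L\geq8s$,
\[
\E\sum_i\nu_i^2~\leq~\sum_i\pi_i\,\E\,\nu_i~\leq~sn\,L^{4j}\rho^{\,j-\ell+1}.
\]
Fix an outcome $S$ for which $\sum_i\nu_i^2$ is at most the right-hand side, and let $\bz$ be the corresponding anchor.

The activation patterns of the network divide $S$ into finitely many polyhedral sets, and one of these has nonempty interior. On its image under $\iota$, the map $U$ agrees with an affine map whose matrix is
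\[
\tilde J=W_eD_{e-1}W_{e-1}\cdots D_1W_1,
\]
where the $D_i$ are diagonal with entries in $\{0,1\}$. The gradient of $U_i\circ\iota$ on this set is within $\nu_i$, in $\norm{\cdot}_1$, of the minimizer that defines $\nu_i$. So subtracting the corresponding linear function from $U_i\circ\iota$ leaves a $2\nu_i$-Lipschitz function on all of $S$. Let $J$ consist of the columns of $\tilde J$ that belong to $y^1,\ldots,y^s$. Moving from $\bz$ to $\bz\oplus\bt$ corresponds to a move of length $\norm{\bt}_\infty/\mu$ in $S$. Hence, for $\norm{\bt}_\infty\leq r$,
\[
\norm{U(\bz\oplus\bt)-U(\bz)-J\bt}~\leq~\frac{2r}{\mu}\sqrt{sn\,L^{4j}\rho^{\,j-\ell+1}}~\leq~L^{6j+5-k(j-\ell+1)/6}\,r~\leq~\zeta r.
\]
Define $g(\bt)=H(U(\bz)+J\bt)$. Since $H$ is $1$-Lipschitz, $g$ approximates $h$ as required, and $|g(\bt)-g(\zero)|\leq\norm{J\bt}$. If $e=d'$, then $g$ is affine and we are done.

Otherwise $e=\ell+1<d'$. Then $J$ is a product of $\ell+1$ matrices of Frobenius norm at most $1$, and \eqref{eq:holder} gives $\norm{J}_{2/(\ell+1)}\leq1$. For almost every $\bt$, the activation pattern of the network $g$ is constant near $\bt$. At such a point, $\nabla g(\bt)=J^\top\bxi(\bt)$, where
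\[
\bxi(\bt)^\top=W_{d'}D_{d'-1}(\bt)\cdots W_{e+1}D_e(\bt)
\]
for diagonal matrices $D_i(\bt)$ with entries in $\{0,1\}$. Give each path from neuron $i$ of layer $e$ to the output a weight, equal to the product of the weights along it. Then $\xi_i(\bt)$ is the total weight of some subset of these paths. It therefore lies between the sum of the negative path weights and the sum of the positive ones. This interval does not depend on $\bt$, and its length is the $i$-th entry of $|W_{d'}|\cdots|W_{e+1}|$, a vector of Euclidean norm at most $1$. So $\bxi$ takes its values in a box of diameter at most $1$, which is contained in a ball of radius $\frac12$. This proves \thmref{thm:general}.

For \corref{cor:flat}, apply the theorem to $h/K$. If $g$ is affine, choose $\bt$ orthogonal to its gradient. Otherwise, $\norm{J}_{2/(\ell+1)}\leq1$ implies that the second singular value of $J$ is at most $2^{-(\ell+1)/2}$. Choose $\bt$ along the corresponding right singular vector, with $\norm{\bt}_\infty=r$. Then $\norm{\bt}\leq\sqrt2\,r$, so $\norm{J\bt}\leq2^{-\ell/2}r$. In both cases $|g(\pm\bt)-g(\zero)|\leq2^{-\ell/2}r$, and the corollary follows. \qed

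\subsection{Proof of \thmref{thm:exact}}

Let $M$ denote the right-hand side. For the upper bound, rescale the network for $f_a$ so that each of its matrices has Frobenius norm at most $M_a^{1/d}$. Stack the first matrices vertically, the middle ones block-diagonally, and the last ones horizontally. The resulting standard network computes $\sum_af_a$. Each of its matrices has squared Frobenius norm at most $\sum_aM_a^{2/d}$, so its cost is at most $M$.

For the lower bound, fix $0<K<M$ and use the parameters in \eqref{eq:A}. Let $f_a=M_a\phi_a/N$, which belongs to $\Hcal_d(M_a)$ by \eqref{eq:owncost}. We show that $C(\sum_af_a)\geq K$ when $L$ is large. If not, some network of cost at most $K$ is within $K\zeta r$ of $\sum_af_a$ on $\iota([-1,1]^{sn})$. Divide it by $K$ and apply \thmref{thm:general}. By \eqref{eq:kink}, the resulting function $g$ satisfies
\begin{equation}\label{eq:close}
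\left|g(\bt)-\sum_{a=1}^s\frac{M_a}{KN}\,\sigma(t_a)\right|~\leq~2\zeta r\qquad\text{whenever }\norm{\bt}_\infty\leq r.
\end{equation}

For $\omega\in\{-1,1\}^s$, let $\bw_\omega$ be the mean of $\nabla g$ over the cube $\{\bt:0\leq\omega_at_a\leq r\text{ for all }a\}$. The $a$-th coordinate of $\bw_\omega$ is the difference between the means of $g$ over two opposite faces, divided by $r$. By \eqref{eq:close}, it is within $4\zeta$ of $\frac{M_a}{KN}\cdot\frac{1+\omega_a}2$. Let $A$ be the $s\times s$ matrix whose $b$-th column is $2\,\E[\omega_b\bw_\omega]$, for uniformly random $\omega$. Then
\begin{equation}\label{eq:diag}
\text{every entry of}\quad A-\frac{\mathrm{diag}(M_1,\ldots,M_s)}{KN}\quad\text{is at most $8\zeta$ in absolute value.}
\end{equation}

We claim that $\norm{A}_{2/d}\leq1$. If $g$ is affine, then $A=0$. Otherwise $\bw_\omega=J^\top\bxi_\omega$, where $\bxi_\omega$ is the mean of $\bxi$ over the same cube. All the vectors $\bxi_\omega$ lie within distance $\frac12$ of one point $\bxi^*$. Thus $A=J^\top\Xi$, where the $b$-th column of $\Xi$ is $2\,\E[\omega_b(\bxi_\omega-\bxi^*)]$. The random variables $\omega_b$ are orthonormal, so Bessel's inequality gives
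\[
\norm{\Xi}_F^2~\leq~4\,\E\norm{\bxi_\omega-\bxi^*}^2~\leq~1.
\]
Since $\ell+1=d-1$, \eqref{eq:holder} gives $\norm{A}_{2/d}\leq\norm{J}_{2/(d-1)}\norm{\Xi}_F\leq1$, as claimed.

As $L\to\infty$, we have $\zeta\to0$ and $N\to1$. By \eqref{eq:diag} and the continuity of singular values, $\norm{A}_{2/d}$ is then arbitrarily close to $M/K>1$, a contradiction. Since $K<M$ was arbitrary, the theorem follows. \qed

\subsection{Proof of \thmref{thm:neuron}}

Take $s=2$, so that $g$ is $y^2$ or $\sigma(y^2)$ (the superscript is an index). We first show the following. If $\theta\geq1$, and $\phi_1/\theta+g$ is a uniform limit on $\iota([-1,1]^{2n})$ of networks of cost at most $K$, then
\begin{equation}\label{eq:oneneuron}
K~\geq~\frac1{2\theta\,(2^{-\ell/2}+\zeta)}.
\end{equation}
Let $\bz$ be an anchor and $\norm{\bt}_\infty=r$. The increment of $\phi_1/\theta+g$ from $\bz$ to $\bz\oplus\bt$ is $\Delta(\bt)=\sigma(t_1)/\theta+t_2$. If $|t_1|=r$, then $\Delta(\bt)+\Delta(-\bt)=r/\theta$. If $|t_2|=r$, then $|\Delta|=r$ at whichever of $\pm\bt$ has a nonpositive first coordinate. In both cases, $\max\{|\Delta(\bt)|,|\Delta(-\bt)|\}\geq r/(2\theta)$. Comparing with \corref{cor:flat}, and letting the approximation error tend to zero, gives \eqref{eq:oneneuron}.

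\textbf{Part (a).} Use the parameters in \eqref{eq:A}, and let $f=\phi_1/N$ and $\theta=N$. As $L\to\infty$, the right-hand side of \eqref{eq:oneneuron} tends to $2^{d/2}/4$, so it eventually exceeds $2^{d/2}/5$.

\textbf{Part (b).} We place one copy of the construction for each depth in its own small cube. Use \eqref{eq:B} with $\eta=\frac12$, so that $k=168$. The inputs are $(x_0,\bx,y,y')\in\reals^{171}$, and $g$ is $y'$ or $\sigma(y')$. For each $d\geq3$, choose an admissible $L=L_d\geq d^2$, and let $\mu_d$ and $\psi^{(d)}$ be the corresponding $\mu$ and $\psi_{d-2}$. Put $\beta_d=2^{-d}/4$ and
\[
\Psi_d(x_0,\bx)~=~\mu_d\,\psi^{(d)}\big(\beta_dx_0,~\bx-2^{-d}x_0\one\big).
\]
The inner linear map has spectral norm at most $1+2^{-d}\sqrt k\leq3$. So $\Psi_d$ is a standard network of depth $d-1$, all of whose matrices have Frobenius norm at most $3/L_d$. Define
\[
F_2=\sigma(y)~,\qquad F_d=\sigma(F_{d-1}-\Psi_d)\quad\text{for }d\geq3.
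\]
Each of these functions is computed by a standard network with a chain of unit weights, into which $\Psi_d$ feeds at layer $d-1$. Layer $i$ has squared Frobenius norm at most $1+\sum_{d>\max\{i,2\}}9L_d^{-2}$. The cost is therefore at most $\exp\big(\frac92\sum_{d\geq3}d^{-3}\big)<2$. Moreover, $|F_d-F_{d-1}|\leq|\Psi_d|\leq(3/L_d)^{d-1}$ on $\Xcal$. So $F_d$ converges uniformly on $\Xcal$ to a positively homogeneous function $F$, and we take $f=F/2$.

The intervals $[2^{-d}-\beta_d,2^{-d}+\beta_d]$ are disjoint. By the second property in \lemref{lem:digits}, every $\Psi_{d'}$ with $d'\neq d$ vanishes at $(1,2^{-d}\one+\beta_d\bx)$ for $\bx\in[-1,1]^k$. For such $\bx$, homogeneity gives
\[
\frac1{\beta_d}\,(f+g)\big(1,~2^{-d}\one+\beta_d\bx,~\beta_dy,~\beta_dy'\big)~=~\tfrac12\,\phi(1,\bx,y)+g(y'),
\]
where $\phi$ is the function in \eqref{eq:phi} for depth $d$. Applying the same substitution and normalization to a network only changes its biases and removes one input column, so it does not increase the cost. We can thus apply \eqref{eq:oneneuron} with $\theta=2$, to networks that ignore the inputs $x_0$ and $\bx^2$. This gives $C(f+g)\geq2^{\ell/2}/8\geq2^{(d-2)/4}/8$ for every $d\geq3$. \qed

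\subsection{Proof of \thmref{thm:margin}}

Take $s=2$ and the parameters in \eqref{eq:B}. Choose $\eta$ small and then $L$ large, both depending only on $\lambda$, so that $2^{1-\eta}/(1+L^{-2})\geq\lambda^2$. Let $R=\sqrt{1+2n}$, which bounds the norm of every point of $\iota([-1,1]^{2n})$. Define
\[
f=\frac{\phi_1-\frac r4\sigma(x_0)}N~,\qquad g=\frac{\phi_2-\frac r4\sigma(x_0)}N~,\qquad\gamma=\frac r{4RN}.
\]
By \eqref{eq:owncost}, $f,g\in\Hcal_d(1)$. Since $r=L^{-4(d-1)-k(d-2)/3}$, we have $\kappa^d\leq\gamma\leq2^{-d}$ for some $\kappa>0$ that depends only on $\lambda$.

Let $h$ be a network of cost at most $1$, with margin $\gamma'$. Apply \corref{cor:flat} to $R\,h(\cdot/R)$ to get $\bz$ and $\bt$. Replacing $\bt$ by $-\bt$ if necessary, we may assume that some coordinate of $\bt$ equals $r$. By \eqref{eq:kink} and homogeneity, $\frac12(f+g)$ equals $-\gamma$ at $\bz/R$, and is at least $\gamma$ at $(\bz\oplus\bt)/R$. So both points are in the data set, with opposite labels, and
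\[
2R\gamma'~\leq~\big(2^{-\ell/2}+\zeta\big)\,r~\leq~2\cdot2^{-\ell/2}\,r.
\]
Using $\ell\geq(1-\eta)(d-2)$, we conclude that
\[
\gamma'~\leq~4N\,2^{-\ell/2}\,\gamma~\leq~8\left(\frac{1+L^{-2}}{2^{1-\eta}}\right)^{d/2}\gamma~\leq~8\lambda^{-d}\gamma .
\]
Finally, $\lambda^{-d}=\kappa^{\alpha d}\leq\gamma^\alpha$. \qed

\subsection{Proof of \corref{cor:hierarchy}}

Take $s=1$, $k=36d$ and $f=\phi/N$. Let $h$ have depth less than $d$ and path norm at most $K$. Then $h\circ\iota$ has at most $j$ hidden layers and path norm at most $K$. By \thmref{thm:zoom}, some outcome satisfies $\nu(h\circ\iota,S_j)\leq KL^{4j}\rho$. At the corresponding anchor,
\[
|h(\bz\oplus r)+h(\bz\oplus(-r))-2h(\bz)|~\leq~2KL^{4j}\rho\cdot\frac r\mu~=~2KL^{8j+4-12d}\,r~\leq~\frac{2Kr}L .
\]
By \eqref{eq:kink}, the same second difference of $f$ equals $r/N$ at every anchor. For large $L$ we have $1/N-2K/L\geq\frac12$, so $h$ differs from $f$ by at least $r/8$ somewhere on $\iota([-1,1]^n)$. Rescaling to $\Xcal$, as in \secref{sec:prelim}, changes neither depth nor path norm. \qed

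\subsection{Proof of \thmref{thm:upper}}

Let $\mathrm{area}(\bu,\bu')$ be the area of the parallelogram spanned by two vectors. We claim that if $\bu,\bu'$ have nonnegative entries and $\norm{W}_F\leq1$, then
\begin{equation}\label{eq:area}
\mathrm{area}\big(\sigma(W\bu),\sigma(W\bu')\big)~\leq~\tfrac12\,\mathrm{area}(\bu,\bu').
\end{equation}
We may assume that $\bu\neq\zero$. Write $\bu'=t\bu+\bv$ with $t\geq0$ and $\bv\perp\bu$. Since $\sigma$ is homogeneous and $1$-Lipschitz, $\norm{\sigma(W\bu')-t\sigma(W\bu)}\leq\norm{W\bv}$. So the left-hand side of \eqref{eq:area} is at most $\norm{W\bu}\,\norm{W\bv}$. This vanishes if $\bv=\zero$. Otherwise it is at most $\frac12\norm{\bu}\norm{\bv}$, because $\norm{W\bu}^2/\norm{\bu}^2+\norm{W\bv}^2/\norm{\bv}^2\leq\norm{W}_F^2\leq1$.

Let $q\geq1$ be the least integer with $2^{-(q-1)/2}\leq\epsilon$, so that $2^q\leq4/\epsilon^2$. We show that $f$ is within $\epsilon$ of a function in $\Hcal_{q+1}(2^{(q+1)/2})$. Assume that all matrices of $f$ have Frobenius norm at most $1$.

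Suppose first that $f$ has at least $q$ hidden layers. Write $f(\bx)=F(\bu(\bx))$, where $\bu(\bx)$ is the output of hidden layer $q$, and $F$ is positively homogeneous and $1$-Lipschitz. Let $\bu^*$ be a longest vector in $\bu(\Xcal)$. If $\bu^*=\zero$, then $f=0$. Otherwise let $\bv=\bu^*/\norm{\bu^*}$. By \eqref{eq:area}, applied to layers $2,\ldots,q$, every $\bu\in\bu(\Xcal)$ satisfies
\[
\norm{\bu-\bv\bv^\top\bu}^2~\leq~\norm{\bu-\bv\bv^\top\bu}\cdot\norm{\bu^*}~=~\mathrm{area}(\bu,\bu^*)~\leq~2^{-(q-1)}~\leq~\epsilon^2.
\]
Since $\bv^\top\bu\geq0$, it follows that $f$ is within $\epsilon$ of $\bx\mapsto F(\bv)\,\bv^\top\bu(\bx)$, which belongs to $\Hcal_{q+1}(1)$.

Suppose instead that $f$ has depth at most $q$. We add layers without changing the function. A linear function can be written with depth $2$ at twice the cost, using $t=\sigma(t)-\sigma(-t)$. At depth $2$ or more, replace the last row $\bw^\top$ by a hidden layer with rows $\sigma(\bw)^\top$ and $\sigma(-\bw)^\top$, followed by the row $(1,-1)$. This preserves the function, since the input to that layer is nonnegative, and multiplies the cost by $\sqrt2$. Hence $f\in\Hcal_{q+1}(2^{(q+1)/2})$.

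Do the same for $g$, run the two resulting networks side by side, and halve the output. The result is within $\epsilon$ of $\frac12(f+g)$, and by \eqref{eq:side} its cost is at most $\frac12\cdot2^{(q+1)/2}\cdot2^{(q+1)/2}=2^q\leq4/\epsilon^2$. For the last claim, take $\epsilon=\gamma/2$ and multiply the network by $\gamma^2/16$. \qed

\end{document}
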